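\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\begin{center}
\Large\bf GROS: A Proof by a Single Markov Inequality
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A short proof is given of the deviation bound for GROS, the procedure of Cholaquidis, Joly and Moreno for merging $K$ independent estimators in a metric space. First, the error of the aggregate is bounded, for every sample, in terms of a product with one factor per estimator. The mean of this product is explicit, and one application of Markov's inequality gives the theorem with its original constants. No tail bound for the individual estimators, binomial variable or Chernoff--Hoeffding inequality is needed. The same product handles unbalanced groups, a mis-specified space and minimization over the sample. Lastly, we bound the $K$-th moment of the error and show that the exponential rate obtained is exact.
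\end{abstract}

\section{Introduction}

The problem of building one reliable estimator out of several unreliable ones has a long history. Its best known solution is the \textit{median of means}, for which we refer to the survey \cite{LM}. A version for metric spaces goes back to \cite{NY}. In \cite{HS}, one selects, among the balls centred at one of the estimators, the smallest that holds a majority of them, and returns its centre. In the procedure GROS of Cholaquidis, Joly and Moreno \cite{CJM}, the centre is free to range over the whole space (see also \cite[Section 3.2]{LM} for the case of random vectors). Their main result, Theorem 2 in \cite{CJM}, states that with $K=\lceil 8\log(1/\delta)\rceil$ i.i.d.\ estimators of mean squared error $\sigma^2$, the error of the aggregate exceeds $4\sigma$ with probability at most $\delta$.

The proofs we know of such bounds share one pattern (see, for instance, \cite[Section 2]{CJM}, \cite[Section 3]{HS} and \cite[Theorem 2]{LM}). A geometric step shows that the aggregate is accurate whenever most of the estimators are. Three probabilistic steps follow:
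\begin{itemize}
\item Each error is compared with a threshold, and the probability $p$ of exceeding it is bounded by Chebyshev's inequality;
\item The number $N$ of exceedances is dominated by a binomial variable;
\item The tail of that variable is bounded by Hoeffding's inequality \cite{Ho}.
\end{itemize}
To make this self-contained, one can insert any of the elementary proofs of Chernoff's bound collected in \cite{Mu}. The shortest arrangement we know keeps the first step, uses it to bound $\E\, 3^N$, and then applies Markov's inequality to $3^N$.

We will show that these three steps can be replaced by one line. The geometry already bounds the error of the aggregate in terms of a product of \emph{affine} functions of the squared errors (see Lemma \ref{lem:product} below). The mean of such a product is determined by $\sigma^2$, so the moment assumption never has to be converted into tail probabilities.

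Two ideas are borrowed. The geometric one, that two majorities must overlap, is that of \cite{NY,HS,CJM}, and we claim no novelty for it. Applying Markov's inequality to a product of simple factors is the device behind Catoni's estimator \cite{Ca} and behind confidence intervals obtained by betting \cite{WR}. In those works the product serves to define the procedure, whereas here it is only a tool for analysing a median. We are not aware of an earlier proof along these lines.

The paper is organized as follows. Section \ref{sec:main} contains the whole proof of the main theorem. Section \ref{sec:comp} treats the computable variant of GROS, and Section \ref{sec:cons} gives two complements. Section \ref{sec:end} closes with a comparison between the old and the new argument.

\section{Robust aggregation through a product}\label{sec:main}

Let $\aleph_n=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample, and let the target $\mu$ be a point of a metric or pseudometric space $(\M,d)$. The sample is cut into $K$ disjoint groups of equal size and the same estimator is computed on each. This gives i.i.d.\ elements $\mu_1,\dots,\mu_K$ of $\M$, and we write $\sigma^2=\E d^2(\mu_1,\mu)$. The GROS estimator $\mu^*$ is any minimizer over $\nu\in\M$ of
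\begin{equation}\label{eq:def}
r(\nu)=\min_{I:|I|>K/2}\ \max_{j\in I} d(\mu_j,\nu),
\end{equation}
where $I$ runs over subsets of $\{1,\dots,K\}$. We say that a set \emph{holds a majority} if it contains $\mu_j$ for more than $K/2$ indices $j$. Thus the open ball $B(\nu,s)=\{x:d(x,\nu)<s\}$ holds a majority if and only if $r(\nu)<s$.

The following lemma is deterministic.

\begin{lem}\label{lem:product}
Let $s=d(\mu^*,\mu)/2$. Then, for every $\lambda>0$,
\begin{equation}\label{eq:product}
(1+\lambda s^2)^{K/2}\le W_\lambda:=\prod_{j=1}^K\bigl(1+\lambda\, d^2(\mu_j,\mu)\bigr).
\end{equation}
\end{lem}

\begin{proof}
The balls $B(\mu,s)$ and $B(\mu^*,s)$ are disjoint by the triangle inequality. If the first held a majority, so would the second, since $r(\mu^*)\le r(\mu)$, and this is impossible. Hence at least $K/2$ factors of $W_\lambda$ are at least $1+\lambda s^2$. The others are at least $1$.
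\end{proof}

By independence, $\E W_\lambda=(1+\lambda\sigma^2)^K$. Suppose that $0<\sigma<\infty$ and take $\lambda=1/(2\sigma^2)$. Then \eqref{eq:product} and Markov's inequality give
\begin{equation}\label{eq:markov}
\prob{s>2\sigma}\le\prob{W_\lambda\ge 3^{K/2}}\le\frac{(3/2)^K}{3^{K/2}}=\Bigl(\frac34\Bigr)^{K/2}.
\end{equation}
In the two remaining cases $\prob{s>2\sigma}=0$. This is trivial if $\sigma=\infty$, and if $\sigma=0$ then $W_1=1$ almost surely, which forces $s=0$. As $3/4=1-1/4\le e^{-1/4}$, the proof of the following statement, which contains Theorem 2 of \cite{CJM}, is complete.

\begin{thm}\label{thm:main}
For every $K\ge1$, any minimizer $\mu^*$ of \eqref{eq:def} satisfies
\begin{equation}\label{eq:main}
\prob{d(\mu^*,\mu)>4\sqrt{\E d^2(\mu_1,\mu)}}\le\Bigl(\frac34\Bigr)^{K/2}\le e^{-K/8}.
\end{equation}
In particular, if $\delta\in(0,1)$ and $K=\lceil 8\log(1/\delta)\rceil$, this probability is at most $\delta$.
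\end{thm}

Note that \eqref{eq:markov} applies to any $s\ge0$ that satisfies \eqref{eq:product}. Moreover, it encloses the bad event in one defined by $W_\lambda$ alone, so the bound holds in outer probability even if the minimizer is not chosen measurably.

\begin{remark}
With unbalanced groups the $\mu_j$ are independent but may have different laws. Put $\sigma^2=K^{-1}\sum_j\E d^2(\mu_j,\mu)$. The arithmetic--geometric mean inequality gives $\E W_\lambda\le(1+\lambda\sigma^2)^K$, so \eqref{eq:markov} still holds. This yields inequality (4) of \cite{CJM}, with the largest mean squared error replaced by the average one.
\end{remark}

\subsection{Mis-specification and inexact minimization}

Suppose that $\tilde\mu$ minimizes $r$ over a possibly random set $\tilde\M\subset\M$ with $d(\mu,\tilde\M)\le\epsilon$. The triangle inequality gives $r(\nu)\le r(\mu)+d(\nu,\mu)$ for all $\nu$. Taking the infimum over $\tilde\M$, we get
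\begin{equation}\label{eq:approx}
r(\tilde\mu)\le r(\mu)+\epsilon.
\end{equation}

\begin{lem}
If $\tilde\mu$ satisfies \eqref{eq:approx}, then \eqref{eq:product} holds with $s=\max\{d(\tilde\mu,\mu)-\epsilon,0\}/2$.
\end{lem}

\begin{proof}
We may assume that $s>0$. The balls $B(\mu,s)$ and $B(\tilde\mu,s+\epsilon)$ are disjoint, and by \eqref{eq:approx} a majority in the first would force one in the second. So the first holds none, and we conclude as in Lemma \ref{lem:product}.
\end{proof}

Together with \eqref{eq:markov}, this recovers the bound in \cite[Section 2.1]{CJM}.

\begin{cor}\label{cor:approx}
If $\tilde\mu$ satisfies \eqref{eq:approx}, then $\prob{d(\tilde\mu,\mu)>4\sigma+\epsilon}\le(3/4)^{K/2}$.
\end{cor}

\begin{remark}
The definition of GROS presupposes that $r$ attains its infimum, and this can fail even in a Polish space. Take $\M=\{a,b,x_1,x_2,\dots\}$ with $d(x_m,a)=d(x_m,b)=1+1/m$ and all other pairs of distinct points at distance $2$. For $K=2$ and $(\mu_1,\mu_2)=(a,b)$, the infimum is $1$ and is not attained. Corollary \ref{cor:approx} covers such cases, because any point at which $r$ is within $\epsilon$ of its infimum satisfies \eqref{eq:approx}.
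\end{remark}

\section{Computational aspects}\label{sec:comp}

In practice one chooses an index $j^*$ that minimizes $r(\mu_j)$, as in \cite{HS} and \cite[Section 3]{CJM}. Only the radii of the two balls change, and they produce the factor $3$ found in those works.

\begin{lem}
Inequality \eqref{eq:product} holds with $s=d(\mu_{j^*},\mu)/3$.
\end{lem}

\begin{proof}
The balls $B(\mu,s)$ and $B(\mu_{j^*},2s)$ are disjoint. Suppose that the first holds a majority, and pick $\mu_i$ in it. Then $B(\mu,s)\subset B(\mu_i,2s)$, so $r(\mu_{j^*})\le r(\mu_i)<2s$. Thus the second ball also holds a majority, which is impossible. We conclude as in Lemma \ref{lem:product}.
\end{proof}

Now \eqref{eq:markov} gives Theorem 5 of \cite{CJM}.

\begin{thm}
For every $K\ge1$, $\prob{d(\mu_{j^*},\mu)>6\sigma}\le(3/4)^{K/2}\le e^{-K/8}$.
\end{thm}

\section{Some complements}\label{sec:cons}

\subsection{Moments of the error}

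Let $0<\sigma<\infty$. With $\lambda=1/\sigma^2$, Lemma \ref{lem:product} gives $(s/\sigma)^K\le W_\lambda$, and $\E W_\lambda=2^K$. Therefore
\begin{equation}\label{eq:moment}
\bigl(\E\, d^K(\mu^*,\mu)\bigr)^{1/K}\le 4\sigma .
\end{equation}
Thus aggregation turns a second moment into a $K$-th moment at the price of a factor $4$. For comparison, the inequalities of Chebyshev and Chernoff bound $\prob{d(\mu^*,\mu)>t}$, for large $t$, by $(4p(1-p))^{K/2}$ with $p=4\sigma^2/t^2$. That bound is of order $t^{-K}$, so integrating it does not give a finite $K$-th moment.

\subsection{Exactness of the rate}

The constant $3/4$ in \eqref{eq:main} cannot be lowered. Let $\M$ be the cycle with consecutive vertices $\mu,a,\nu,b$, with the graph distance. Fix $0<p<1/4$, and let each $\mu_j$ equal $\mu$, $a$ or $b$ with probabilities $1-p$, $p/2$ and $p/2$. Then $4\sigma=4\sqrt p<2=d(\nu,\mu)$.

Put $m=\lfloor K/2\rfloor+1$. Suppose that exactly $m$ estimators fall in $\{a,b\}$ and that these are not all equal. No single point holds a majority, so $r\ge1$ everywhere, while $r(\nu)=1$. Hence, if ties are broken in favour of $\nu$,
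\[
\prob{d(\mu^*,\mu)>4\sigma}\ge(1-2^{1-m})\binom Km p^m(1-p)^{K-m}.
\]
As $K\to\infty$, the right-hand side raised to the power $2/K$ tends to $4p(1-p)$, which approaches $3/4$ as $p\uparrow1/4$.

\section{Concluding remarks}\label{sec:end}

The proof of Theorem \ref{thm:main} consists of Lemma \ref{lem:product} and the line \eqref{eq:markov}. It uses the triangle inequality, the minimality of $\mu^*$, independence and Markov's inequality once each.

Its relation to the classical argument can be stated exactly. If $N$ counts the errors larger than $2\sigma$ and $\lambda=1/(2\sigma^2)$, then $3^N\le W_\lambda$, factor by factor. The classical argument, in its Chernoff form, reaches $\E\,3^N\le(3/2)^K$ by way of $K$ separate tail bounds, and so also obtains the constant $3/4$. The larger variable $W_\lambda$ has mean exactly $(3/2)^K$, which is why that stage can be dropped at no cost. Since no threshold enters Lemma \ref{lem:product}, the same inequality also gives \eqref{eq:moment}.

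Finally, the parity of $K$ plays no role here. In the arXiv version of \cite{CJM} the binomial tail is taken at $\lfloor K/2\rfloor$, which for odd $K\ge3$ gives the exponent $(K-2)^2/(8K)$ instead of $K/8$. Taking it at $K/2$ repairs that proof, and the statement is unaffected.

\end{document}
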